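# Inapproximability of Shortest Derivations for Plans under 0-Approximation Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many lines are needed to derive a triple $\{X\}c\{Y\}$ in the proof system of Zhao and Shen for $\mathcal A_K$ under 0-approximation semantics. For an input of size $N$, $2^{O(N)}$ lines suffice whenever a derivation exists. When the plan $c$ may be chosen freely, we show for every $\varepsilon>0$ that it is NEXP-hard to tell whether $2^{N^{\varepsilon}}$ lines suffice or $2^{N^{1-\varepsilon}}$ are needed. Hence, without any complexity assumption, no polynomial-time algorithm approximates even the logarithm of the shortest length within a factor $N^{1-\varepsilon}$. When $c$ is given, NEXP-hardness holds with $2^{N^\delta}$ in place of $2^{N^{1-\varepsilon}}$ for an absolute $\delta>0$, and it is NP-hard to tell $N^3$ lines from $2^{N^{1-\varepsilon}}$. So the system is not automatable unless P = NP.

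## 1 Introduction

An agent with incomplete knowledge needs plans that sense and then branch. The action language $\mathcal A_K$ of Son and Baral [14] describes such plans. Its *0-approximation* represents knowledge by a set of literals, which lowers the complexity of some planning problems [6]. Zhao and Shen [15] gave a sound and complete Hoare-style proof system for this semantics. They proposed to use it both for verifying plans and for generating them, with derivations computed off-line and stored.

Consider an agent who inspects $k$ switches in turn and turns off each one that is on. The plan has $2^k$ executions, yet $O(k)$ lines prove it correct, because a derivation can forget each reading once it has been used. A short derivation depends on good decisions about what to do and what to forget. It is natural to ask whether completeness can be strengthened to an algorithm that finds nearly shortest derivations, or that at least predicts their order of magnitude.

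Such questions have been studied for propositional proofs. Alekhnovich, Buss, Moran and Pitassi [1] proved that minimum proof length is NP-hard to approximate in many systems. Atserias and Müller [4] proved that it is NP-hard to distinguish resolution length $N^{O(1)}$ from $2^{N^{1/2-\varepsilon}}$. Berkholz [9] proved that the resolution width problem is EXP-complete. For explicitly given safety games, Ehlers [10] showed that the size of a smallest positional strategy is NP-hard to approximate within any constant. We know of no published result of this kind for the system of [15].

We prove that the following gaps are hard for every small $\varepsilon>0$. Here $N$ is the input size and $\delta>0$ is an absolute constant. All instances have a derivation, and always one with $2^{O(N)}$ lines.

| Plan | At most this many lines suffice | or at least this many are needed | Hard for | Theorem |
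|---|---|---|---|---|
| free | $2^{N^\varepsilon}$ | $2^{N^{1-\varepsilon}}$ | NEXP | 3.1 |
| given | $2^{N^\varepsilon}$ | $2^{N^{\delta}}$ | NEXP | 3.2 |
| given | $2^{N^\varepsilon}$ | $2^{N^{1-\varepsilon}}$ | PSPACE | 3.3 |
| given | $N^3$ | $2^{N^{1-\varepsilon}}$ | NP | 3.3 |

Since P $\ne$ NEXP, the first two rows exclude polynomial-time algorithms unconditionally. The first row is optimal at both ends, up to $\varepsilon$.

The main construction is a game in which a prover is questioned repeatedly about an exponentially long witness. Each answer is folded into a fingerprint of the witness, whose short key is constantly renewed. For an honest prover the fingerprint depends only on the current key, so she visits few positions. A prover without a witness must give inconsistent answers. If she visits few positions, all these answers can be recovered from the final fingerprint, and they carry too much entropy for that to be possible.

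Section 2 recalls the language and the proof systems, and relates derivations to a simple kind of program. Section 3 constructs the game and proves the theorems. Section 4 discusses extensions and related work.

## 2 The Language $\mathcal A_K$ and Its Proof Systems

### 2.1 Syntax and 0-Approximation Semantics

We follow [14, 15]. A *domain description* $D$ consists of propositions

$$a\ \textbf{causes}\ p\ \textbf{if}\ T,\qquad \textbf{executable}\ a\ \textbf{if}\ T,\qquad a\ \textbf{determines}\ f,$$

where $a$ is an action, $f$ a fluent, $p$ a literal and $T$ a set of literals. Actions that determine fluents are *sensing* actions and cause nothing. If an action has two complementary effects, their conditions must contain a complementary pair of literals.

An *a-state* is a consistent set $Z$ of literals. A fluent is *known* in $Z$ if it or its negation belongs to $Z$. An action is *executable* in $Z$ if $T\subseteq Z$ for one of its executability propositions. For a non-sensing action $a$, a literal $p$ belongs to $\mathrm{Res}_0(a,Z)$ exactly when

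- $p\in Z$, or $T\subseteq Z$ for some proposition "$a$ **causes** $p$ **if** $T$"; and
- for every proposition "$a$ **causes** $\neg p$ **if** $T$", some literal of $T$ is false in $Z$.

The set of outcomes of such an action is $\Phi_0(a,Z)=\{\mathrm{Res}_0(a,Z)\}$. For a sensing action, $\Phi_0(a,Z)$ consists of all extensions of $Z$ by values for the unknown fluents that $a$ determines.

The semantics is *monotone* [15, Proposition 2.2]: if $Z\subseteq Z'$ and $a$ is executable in $Z$, then $a$ is executable in $Z'$, and each member of $\Phi_0(a,Z')$ contains a member of $\Phi_0(a,Z)$.

*Plans* are built from actions and the empty plan $[\,]$ by composition and by the construct **case** $\varphi_1\to c_1.\cdots.\varphi_k\to c_k.$ **endcase**. The $\varphi_i$ are mutually exclusive conjunctions of literals, and one of them must hold when the construct is reached. Composition is associative with unit $[\,]$. A triple $\{X\}c\{Y\}$ is *valid* if no execution of $c$ from $X$ fails and all of them end in supersets of $Y$.

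### 2.2 Derivations and Their Length

The system $\mathrm{PR}^0_D$ of [15] has the following axioms and rules.

- **AXIOM 1.** $\{X\}[\,]\{X\}$.
- **AXIOM 2.** $\{X\}a\{\mathrm{Res}_0(a,X)\}$, for non-sensing $a$ executable in $X$.
- **RULE 3.** From $\{X'\}c\{Y\}$ for all $X'\in\Phi_0(a,X)$ infer $\{X\}a;c\{Y\}$, for sensing $a$ executable in $X$.
- **RULE 4.** From $\{X\}c_i;c'\{Y\}$ infer $\{X\}c;c'\{Y\}$, where $c$ is a case plan with a branch $\varphi_i\to c_i$ and $\varphi_i\subseteq X$.
- **RULE 5.** From $\{X\}c_1\{Y'\}$ and $\{Y'\}c_2\{Y\}$ infer $\{X\}c_1;c_2\{Y\}$.
- **RULE 6.** From $\{X'\}c\{Y'\}$ infer $\{X\}c\{Y\}$, where $X'\subseteq X$ and $Y\subseteq Y'$.

The system $\mathrm{PRKW}^0_D$ adds the postconditions $\mathrm{KW}p$, meaning that the value of $p$ is known. AXIOM 7 gives $\{X\}a\{\mathrm{KW}f\}$ when an executable $a$ determines $f$. RULE 8 passes from the postcondition $\{p\}$ to $\mathrm{KW}p$, and RULE 9 from $\mathrm{KW}p$ to $\mathrm{KW}\neg p$. RULES 10, 11 and 12 are RULES 3, 5 and 4 with $\mathrm{KW}p$ as the final postcondition. A derivation is a sequence of lines, and a line may be used any number of times.

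**Definition 2.1.** We write $\mathrm{len}(D,X,c,Y)$ for the least number of lines in a derivation of $\{X\}c\{Y\}$, and $\mathrm{len}^*(D,X,Y)$ for its minimum over all plans $c$. The *task* $(D,X,Y)$ is *solvable* if $\mathrm{len}^*$ is finite. The *size* $N$ is the number of bits needed to write down the task, together with $c$ when the plan is given.

**Proposition 2.1.** *Let $D$ have $n$ fluents. A valid triple has $\mathrm{len}\le 2\cdot3^n(|c|+1)$, where $|c|$ counts the actions and case constructs occurring in $c$. A solvable task has $\mathrm{len}^*\le 3^n(2^n+2)$.*

**Proof.**

1. At most $|c|+1$ different plans $c'$ can remain to be executed during a run of $c$. Derive all valid triples $\{Z\}c'\{Y\}$, shorter plans first. Each needs at most two new lines: AXIOM 1 and RULE 6, or AXIOM 2 and RULE 5, or RULE 3, or RULE 4.
2. Order the a-states from which $Y$ can be achieved by the least worst-case number of actions needed. A state containing $Y$ costs two lines. Any other state has an action whose outcomes all come earlier. A non-sensing action costs two lines. A sensing action, followed by a case plan on the sensed values, costs at most $2^n$ uses of RULE 4 and one of RULE 3. ∎

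### 2.3 Programs

We describe our domains by programs over a set of *data fluents*. A *data state* is an a-state over these fluents. An *update* $U$ is a set of simultaneous assignments to distinct data fluents, of the forms

$$f:=0,\qquad f:=1,\qquad f:=p,\qquad f:=p\wedge p',$$

where $p,p'$ are literals of different fluents. Right-hand sides are evaluated in Kleene's three-valued logic. With one scratch fluent per gate, a sequence of updates evaluates any Boolean circuit in this logic.

Assignments are expressible in $\mathcal A_K$. For $f:=p\wedge p'$ take the effects "$f$ if $p,p'$", "$\neg f$ if $\neg p$" and "$\neg f$ if $\neg p'$". For $f:=p$ take "$f$ if $p$" and "$\neg f$ if $\neg p$". In both cases $\mathrm{Res}_0$ gives the Kleene value, whatever the old value of $f$.

**Definition 2.2.** A *program* $P$ has locations $1,\dots,L$, an initial data state $\tau_0$ in which every data fluent is known, and a list of *commands* for each location $j$ and bit $b$. A command has a consistent set of data literals as its *guard*, and is *enabled* in the states containing its guard. It either *exits*, or performs an update and passes to a specified location.

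The program is *straight* if each list has a single command, the commands at $j<L$ have empty guards and pass to $j+1$, and those at $L$ exit.

Intuitively, an opponent picks $b$ at each location, and then the agent picks an enabled command from list $(j,b)$.

The domain $D_P$ has the data fluents, two further fluents $r$ and $u$, and a binary counter. Let $[j]$ be the set of literals saying that the counter is $j$, and write $r^1=r$, $r^0=\neg r$. The actions are these.

- The action $look$ is always executable and determines $r$.
- Each command in list $(j,b)$ is an action whose executability condition consists of $[j]$, $r^b$ and the guard.
- An exit command causes $u$. A command with update $U$ and next location $j'$ performs $U$, sets the counter to $j'$, and performs $r:=u$.

While $u$ is unknown, the assignment $r:=u$ makes $r$ unknown. So an enabled command of the last kind takes $\tau\cup[j]\cup\{r^b\}$ to $U(\tau)\cup[j']$.

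The task of $P$ is $(D_P,X_P,\{u\})$, where $X_P=\tau_0\cup[1]$. We write $\mathrm{len}^*(P)$ for its value. If $P$ is straight, with command $a_{j,b}$ in list $(j,b)$, put

$$c_j=look;\ \textbf{case}\ \neg r\to a_{j,0}.\ r\to a_{j,1}.\ \textbf{endcase},\qquad c_P=c_1;\dots;c_L,$$

and write $\mathrm{len}(P)$ for $\mathrm{len}(D_P,X_P,c_P,\{u\})$.

**Lemma 2.1** (Invariant Lemma). *Suppose that, for some plan $c$, the triple $\{X_P\}c\{\{u\}\}$ or $\{X_P\}c\{\mathrm{KW}u\}$ has a derivation with $s$ lines. Then there are upward closed sets $W_1,\dots,W_L$ of data states with the following properties.*

- *(a) $\tau_0\in W_1$.*
- *(b) For all $\tau\in W_j$ and $b\in\{0,1\}$, some command in list $(j,b)$ is enabled in $\tau$ and either exits, or passes to a location $j'$ with $U(\tau)\in W_{j'}$.*
- *(c) Each $W_j$ has at most $s$ minimal members.*

**Proof.**

1. Let $W^0$ be the set of a-states in which $u$ is known. Obtain $W^{i+1}$ from $W^i$ by adding all extensions of those preconditions $Z$ of lines for which some action $a$ executable in $Z$ has $\Phi_0(a,Z)\subseteq W^i$. Let $W=\bigcup_iW^i$. All these sets are upward closed. Every minimal member of $W$ in which $u$ is unknown is the precondition of a line.

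2. We claim that $Z\in W$ for every line $\{Z\}c'\{Z'\}$ with $Z'\in W$, and for every line with precondition $Z$ and postcondition $\mathrm{KW}u$ or $\mathrm{KW}\neg u$. Use induction on the derivation.
   - AXIOM 2 and RULES 3 and 10 follow from the definition of $W$.
   - RULE 6 follows from upward closure, and RULE 8 from $\{u\},\{\neg u\}\in W$.
   - For RULES 5 and 11, apply the hypothesis to the second premise and then to the first.
   - AXIOM 1 and RULES 4, 9 and 12 are immediate. AXIOM 7 does not arise, since nothing determines $u$.

   Hence $X_P\in W$.

3. Let $Z\in W$, with $r$ known and $u$ unknown. Choose $i$ with $Z\in W^{i+1}\setminus W^i$. By monotonicity, some action executable in $Z$ has all its outcomes in $W^i$. It is not $look$, which leaves $Z$ unchanged. So it is a command. In particular, $Z$ contains some $[j]$.

4. Put $W_j=\{\tau\mid\tau\cup[j]\in W\}$. Step 2 gives (a), and step 3 applied to $\tau\cup[j]\cup\{r^b\}$ gives (b). For (c), let $\tau$ be minimal in $W_j$, and let $Z\subseteq\tau\cup[j]$ be minimal in $W$. Step 3 applied to $Z\cup\{r\}$ shows that $[j]\subseteq Z$. So $Z=\tau\cup[j]$, and this is the precondition of a line. ∎

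**Definition 2.3.** A *certificate* for $P$ is a list of pairs $(j,\tau)$, each consisting of a location and a data state, such that:

- some pair $(1,\tau)$ has $\tau\subseteq\tau_0$;
- for every pair $(j,\tau)$ and bit $b$, some command in list $(j,b)$ is enabled in $\tau$ and either exits, or passes to $j'$ with $U(\tau)\supseteq\tau'$ for an earlier pair $(j',\tau')$.

**Lemma 2.2.** *If $P$ has a certificate with $k$ pairs, then $\mathrm{len}^*(P)\le9k+1$. If $P$ is also straight, then $\mathrm{len}(P)\le 9k+1$.*

**Proof.** For each pair in turn we derive $\{\tau\cup[j]\}c_{j,\tau}\{\{u\}\}$ for a suitable plan $c_{j,\tau}$.

For each $b$, apply AXIOM 2 to the chosen command in $\tau\cup[j]\cup\{r^b\}$. Weaken the postcondition by RULE 6 to $\{u\}$ or to $\tau'\cup[j']$. In the latter case append $c_{j',\tau'}$ by RULE 5. Then introduce a case plan on $r$ by RULE 4. One use of RULE 3 for $look$ joins the two values of $b$. This takes at most nine lines.

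If $P$ is straight, both branches continue with $c_{j+1};\dots;c_L$, which we place after the case plan. Then $c_{j,\tau}=c_j;\dots;c_L$. A last use of RULE 6 gives the precondition $X_P$. ∎

**Remark 2.1.** A line counts as one however long its plan is. In Lemma 2.2 each plan is built from earlier plans by a bounded number of constructors, so these derivations can be stored with pointers in space $k\cdot\mathrm{poly}(N,\log k)$.

## 3 Lower Bounds for Approximating Derivation Length

Logarithms are binary, and hardness refers to polynomial-time many-one reductions.

### 3.1 Games with Small Strategies

**Definition 3.1.** A *game* $G$ is given by a start position $\theta_0\in\{0,1\}^B$ and a Boolean circuit with $|G|\ge B$ gates. On input $\theta$, the circuit tells whether $\theta$ is *final* and whether it is *won*, and computes four successors $\theta^{bb'}$. Only final positions can be won. At a non-final position, Opponent names a bit $b$, Prover replies with a bit $b'$, and play moves to $\theta^{bb'}$.

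We consider only positions reachable from $\theta_0$, and require all plays to be finite. The game has *length* $T$ if every play has exactly $T$ moves.

A *strategy* is a set $S\ni\theta_0$ of positions such that every $\theta\in S$ is won, or is non-final and has for each $b$ a successor $\theta^{bb'}\in S$. Let $\mathrm{str}(G)$ be the least size of a strategy, or $\infty$ if there is none.

#### 3.1.1 Recovering a Polynomial from a Residue

The next lemma is a form of the theorem of Kalev and Ta-Shma [12] that multiplicity codes give lossless condensers. We include a short proof, based on their method, of the form that we need.

**Lemma 3.1.** *Let $q$ be prime and $d\ge1$. Let $\mathcal B\subseteq\mathbb F_q[z]$ be a set of at most $2^{d-1}$ polynomials of degree at most $\Delta<q$. Then each $h\in\mathcal B$ has a set $E(h)\subseteq\mathbb F_q$ of at most $2d\Delta$ elements with the following property. If $h,\tilde h\in\mathcal B$, $y\notin E(h)\cup E(\tilde h)$ and $h\equiv\tilde h\pmod{(z-y)^d}$, then $h=\tilde h$.*

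**Proof.** Assume $\mathcal B\neq\emptyset$. Consider polynomials $Q(z,Y_0,\dots,Y_{d-1})$ that are multilinear in the $Y_i$ and have degree at most $d\Delta$ in $z$. Write $Q[h]=Q(z,h,h^{(1)},\dots,h^{(d-1)})$, where $h^{(i)}$ is the $i$-th derivative. This has degree at most $2d\Delta$.

There are $2^d(d\Delta+1)$ coefficients in $Q$. Requiring $Q[h]=0$ for all $h\in\mathcal B$ imposes at most $2^{d-1}(2d\Delta+1)$ homogeneous linear conditions. So there is a nonzero solution $Q_0$.

Let $Q_{i+1}$ be the partial derivative of $Q_i$ with respect to the highest-indexed $Y$-variable occurring in it. This sequence ends with a nonzero polynomial in $z$ alone. For $h\in\mathcal B$, let $i(h)$ be the least $i$ with $Q_{i+1}[h]\ne0$, and let $E(h)$ be the set of roots of $Q_{i(h)+1}[h]$.

Suppose that $h\ne\tilde h$ violate the claim at $y$. By symmetry assume $i=i(h)\le i(\tilde h)$. Then $Q_i[h]=Q_i[\tilde h]=0$. Write $Q_i=Y_\nu Q_{i+1}+Q'$, where $Q_{i+1}$ and $Q'$ involve only $z,Y_0,\dots,Y_{\nu-1}$.

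Let $e$ be the multiplicity of $y$ as a root of $h-\tilde h$. Then $\nu<d\le e<q$, so $h^{(j)}-\tilde h^{(j)}$ has multiplicity exactly $e-j$ for $j\le\nu$. Therefore

$$0=Q_i[h]-Q_i[\tilde h]\equiv\big(h^{(\nu)}-\tilde h^{(\nu)}\big)\,Q_{i+1}[h]\pmod{(z-y)^{e-\nu+1}}.$$

Since $y\notin E(h)$, the right side has multiplicity exactly $e-\nu$ at $y$. This is a contradiction. ∎

#### 3.1.2 The Fingerprint Game

Fix an NEXP-complete language $\Lambda$. We use the scaled-up PCP theorem, $\mathrm{NEXP}=\mathrm{PCP}(\mathrm{poly},O(1))$ ([5, 3]; see [2, Chapter 11]). It gives a polynomial-time verifier with the following properties.

On an input $\xi$ of length $\ell$, the verifier draws $\rho\in\{0,1\}^R$ and non-adaptively queries a witness $\pi:\{0,1\}^m\to\{0,1\}$ at $t$ places. Here $R,m\le\mathrm{poly}(\ell)$, and $t$ is a constant, which we take to be a power of two. If $\xi\in\Lambda$, some $\pi$ is accepted for every $\rho$. If $\xi\notin\Lambda$, every $\pi$ is rejected for at least half of all $\rho$.

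**Lemma 3.2.** *There is a constant $C$ with the following property. Given $\xi$ of length $\ell\ge2$ and $w\ge\ell$ in unary, one can construct in polynomial time a game $G$ of length at most $w^C$, with $w\le|G|\le w(\ell\log w)^C$, such that*

- *if $\xi\in\Lambda$, then $\mathrm{str}(G)\le2^{(\ell\log w)^C}$;*
- *if $\xi\notin\Lambda$, then $\mathrm{str}(G)>2^w$.*

**Proof.** Put $d=w+3$, $\Delta=md$ and $M=2t(w+2)$. Let $k$ be least with $2^k\ge16\,tMm^2d^2$, and let $q$ be a prime between $2^k$ and $2^{k+1}$. Then $k=O(\log w)$ and $q>\Delta$. For $y\in\mathbb F_q$ and $h_0,h_1\in\mathbb F_q[z]$ define

$$\mathrm{mix}_y(h_0,h_1)=(z-y-1)^dh_0+(z-y)^dh_1 .$$

**1. The rules.** A referee keeps a *key* $\kappa\in\mathbb F_q^m$, initially zero, and a *fingerprint* $v\in\mathbb F_q[z]$. Prover begins by writing any $v$ of degree at most $md$. Then $M$ rounds are played, each in three stages.

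- **Question.** Opponent writes $\rho$. Prover writes $t$ answers that the verifier accepts on $\rho$. Opponent then selects one of the $t$ queries. Let $x\in\{0,1\}^m$ be the place queried and $\alpha$ the answer given. Set $v':=\alpha$, a constant polynomial.

- **Folding.** For $j=1,\dots,m$, Prover writes polynomials $h_0,h_1,h'_0,h'_1$ of degree at most $(m-1)d$ such that
$$v=\mathrm{mix}_{\kappa_j}(h_0,h_1),\qquad v'=h'_{x_j}.\tag{1}$$
Opponent then writes $y\in\{0,\dots,2^k-1\}$, and the referee sets
$$\kappa_j:=y,\qquad v:=\mathrm{mix}_y(h_0,h_1),\qquad v':=\mathrm{mix}_y(h'_0,h'_1).\tag{2}$$

- **Test.** The referee checks that $v=v'$. He then clears his work space, keeping only the input, the parameters, the round number, $\kappa$ and $v$.

Prover wins if she never breaks a rule and all tests succeed. The folding stage adapts the variable-by-variable reduction of claims used in interactive proofs [13, 5].

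The referee is a fixed Turing machine that reads at most one of the bits $b,b'$ per step. With schoolbook arithmetic he needs space $O(mdk)+\mathrm{poly}(\ell)$ and time $T\le w^{O(1)}$. A position is his configuration together with a step counter. Once he has reached a verdict, he idles until step $T$. One step is computed by a circuit of size linear in the space. This gives the stated bounds on the length and on $|G|$.

**2. Suppose $\xi\in\Lambda$.** Let $\pi$ be a witness that is always accepted. For functions $\gamma_1,\dots,\gamma_m:\{0,1\}\to\mathbb F_q[z]$ put

$$\pi[\gamma_1,\dots,\gamma_m]=\sum_{a\in\{0,1\}^m}\pi(a)\prod_{j=1}^m\gamma_j(a_j).$$

Let $\mu_y(0)=(z-y-1)^d$ and $\mu_y(1)=(z-y)^d$, and let $e_\beta$ be the indicator function of the bit $\beta$. Prover answers according to $\pi$. Before step $j$ of the folding stage she maintains

$$v=\pi[\mu_{\kappa_1},\dots,\mu_{\kappa_m}],\qquad v'=\pi[\mu_{\kappa_1},\dots,\mu_{\kappa_{j-1}},e_{x_j},\dots,e_{x_m}].$$

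For $j=1$ the second equation says that $\alpha=\pi(x)$. She obtains $h_\beta$ and $h'_\beta$ by replacing the $j$-th argument in these two expressions by $e_\beta$. The degree bound holds, and by linearity in that argument, (1) holds and (2) restores the invariant. After step $m$ the two expressions coincide, so the test succeeds.

At the start of a round, $v$ is determined by $\kappa$. So a position is determined by that key, Opponent's choices in the current round, the round number, the time since the round began, and the step counter. The strategy therefore has at most $(T+1)^3\,t\,2^{2mk+R}$ positions.

**3. Suppose $\xi\notin\Lambda$, and let $S$ be a strategy with $|S|\le2^w$.** For each non-final position of $S$ and each $b$, fix a reply that stays in $S$. Let Opponent make all his choices uniformly and independently, setting the bits that the referee ignores to 0. Every resulting play is won.

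Let $A=(\alpha_1,\dots,\alpha_M)$ list the selected answers. Let $O$ list the selected places $x$ and the values $y$ from all rounds. Note that $O$ depends only on Opponent's choices. We estimate the conditional entropy $H(A\mid O)$ in two ways.

*Lower estimate.* Fix all of Opponent's choices before round $n$, and let $x,\alpha$ be the place and answer selected in round $n$. Define a witness $\pi$ by taking the likelier value of $\alpha$ given $x$.

The verifier rejects $\pi$ for at least half of all $\rho$. For such $\rho$, one of Prover's $t$ answers differs from that of $\pi$. Hence $\Pr[\alpha\ne\pi(x)]\ge1/(2t)$. The binary entropy of a probability $p\le1/2$ is at least $2p$, so $H(\alpha\mid x)\ge1/t$.

The fixed choices determine $\alpha_1,\dots,\alpha_{n-1}$ and the earlier entries of $O$. The entries of $O$ that come after $x$ are independent of $(x,\alpha)$. Since conditioning does not increase entropy, the chain rule gives

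$$H(A\mid O)\ge M/t.\tag{3}$$

*Upper estimate.* Let $\mathcal B$ be the set of all polynomials $h_0,h_1,h'_0,h'_1$ written in any of these plays. Each quadruple can be read off the position at which it is completed. So $|\mathcal B|\le4|S|\le2^{d-1}$, and Lemma 3.1 applies.

Call a play *regular* if, at every folding step,

$$y\notin E(h_0)\cup E(h'_0)\quad\text{and}\quad y+1\notin E(h_1)\cup E(h'_1).$$

The value $y$ is drawn after the four polynomials have been written. So a play is irregular with probability at most $Mm\cdot8d\Delta/2^k\le1/(2t)$.

In a regular play, $A$ can be recovered from $O$ and the final fingerprint by working backwards. Suppose we know $v$ after some folding step. The polynomial $z-y-1$ is invertible modulo $(z-y)^d$, so (2) gives $h_0$ modulo $(z-y)^d$. By Lemma 3.1, only one $h\in\mathcal B$ with $y\notin E(h)$ has this residue. This determines $h_0$, and working at $y+1$ determines $h_1$. The previous $\kappa_j$ is known from $O$, so (1) gives $v$ before the step.

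The same procedure applies to $v'$, which equals $v$ at the end of each round. After $m$ backward steps it yields the answer $\alpha$ of that round, and we continue with the preceding round.

The final fingerprint is part of a position of $S$, so its entropy is at most $w$. By Fano's inequality,

$$H(A\mid O)\le w+1+\frac{M}{2t}.\tag{4}$$

Now (3) and (4) give $w+2=M/(2t)\le w+1$, a contradiction. ∎

### 3.2 Plan Generation

**Lemma 3.3.** *From a game $G$ one can construct in polynomial time a program $P$ whose task has size $N$ with $|G|\le N\le|G|\,\mathrm{polylog}|G|$, such that*

$$\mathrm{str}(G)\le\mathrm{len}^*(P)\le O\big(|G|\cdot\mathrm{str}(G)\big).$$

**Proof.** Add $B$ initial gates to the circuit that merely copy the input bits. The data fluents are a position, initially $\theta_0$, and one fluent for each gate.

There is one location for each gate, in topological order. Both of its lists have one command for each assignment to the inputs of the gate. The command has that assignment as its guard, gives the gate its value, and passes to the next location.

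At one last location, list $b$ has an exit command guarded by "won". It also has two commands guarded by "not final", which replace the position by $\theta^{b0}$ or $\theta^{b1}$ and return to location 1. The size bound follows.

1. Given a strategy $S$, list for each $\theta\in S$ the states that arise in evaluating the circuit on $\theta$, starting with all gates unknown. Plays are finite, so these pairs can be ordered into a certificate. Lemma 2.2 gives the upper bound.

2. Given a derivation with $s$ lines, take the sets of Lemma 2.1. The guards at the first $B$ locations force every state of $W_1$ to know all position bits. By (c), at most $s$ positions occur in $W_1$, and by (a), $\theta_0$ is one of them. From any such position the gate commands are forced and compute the correct values. So (b), applied at the last location, shows that these positions form a strategy. ∎

**Theorem 3.1** (Hardness for Plan Generation). *For every $\varepsilon>0$ it is NEXP-hard to distinguish, among solvable tasks of size $N$, those with $\mathrm{len}^*\le2^{N^\varepsilon}$ from those with $\mathrm{len}^*\ge2^{N^{1-\varepsilon}}$.*

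**Proof.** Take the game $G$ of Lemma 3.2 with $w=\ell^K$, for a large constant $K$ depending on $\varepsilon$. Add a first move in which Prover chooses between $G$ and a chain of $2^w$ positions, coded by a counter, that ends in a won position. The new game $G'$ always has a strategy, and

$$\min\{\mathrm{str}(G),2^w\}\le\mathrm{str}(G')\le\mathrm{str}(G)+1,\qquad |G'|=O(|G|).$$

Apply Lemma 3.3 to $G'$. For large $K$ and all sufficiently long inputs, $w\le N\le w^{1+\varepsilon}$ and $(\ell\log w)^C\le w^{\varepsilon/2}$.

If $\xi\in\Lambda$, then $\mathrm{len}^*\le O(N\,2^{w^{\varepsilon/2}})\le2^{N^\varepsilon}$. Otherwise $\mathrm{len}^*\ge2^w\ge2^{N^{1-\varepsilon}}$. ∎

### 3.3 Plan Verification

When the plan is given, a derivation cannot choose actions. It can only choose what to forget. We therefore let the plan follow both of Prover's replies in a table of bounded size, and make it expensive to keep track of many rows. This is inspired by the reduction of Atserias and Müller [4], where a short refutation follows one assignment through a bounded table. The tokens below play the part of their relativization variables.

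**Lemma 3.4.** *From a game $G$ of length $T\ge1$ and a number $w\ge2$, one can construct a straight program $P$ in time polynomial in $|G|$, $T$ and $w$. The triple $\{X_P\}c_P\{\{u\}\}$ is valid, its size satisfies $w\le N\le wT|G|\,\mathrm{polylog}(wT|G|)$, and*

$$\min\Big\{2^w,\ \frac{\mathrm{str}(G)}{3wT}\Big\}\le\mathrm{len}^*(P)\le\mathrm{len}(P)\le O\big(Nw\cdot\mathrm{str}(G)\big).$$

**Proof.** The data are a flag $g$, scratch fluents, and $2w$ *rows*. Row $i$ holds $B$ position bits and a *token* $y_i$. Initially each row holds $\theta_0$ and all other data fluents are false.

Call a row *live* if all its position bits are known. In Kleene's logic, the conjunction $\lambda_i$ of $f\vee\neg f$ over the position bits $f$ of row $i$ is true if the row is live, and unknown otherwise.

**1. The program.** There are $T$ rounds, each with four phases.

- **Split.** For each $i\le w$, Opponent picks a bit $b$. If row $i$ is live with position $\theta$, then $\theta^{b0}$ is written in row $i$ and $\theta^{b1}$ in row $w+i$. Otherwise all position bits of both rows become unknown. To achieve this, replace each output $o$ of the circuit by $(o\wedge\lambda_i)\vee\neg\lambda_i$.
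- **Mark.** For each $i\le2w$, Opponent picks the value of $y_i$.
- **Shuffle.** For each comparator of a sorting network on $2w$ wires, Opponent decides whether to exchange the two rows, tokens included. We use Batcher's network [7], which has $O(w\log^2w)$ comparators. By imitating the network, Opponent can move any chosen set of at most $w$ rows into the first $w$ places.
- **Drop.** Perform $g:=g\vee\bigvee_{i>w}(y_i\vee\neg y_i)$.

After the last round, the program performs $g:=g\vee\bigvee_{i\le w}(\lambda_i\wedge\text{"row }i\text{ is won"})$. It then exits with guard $g$.

The size bound follows by counting gates. In an actual execution all tokens are known, so $g$ becomes true in the first round and stays true. Hence the triple is valid.

**2. Upper bound.** Let $S$ be a strategy. Divide the program into *blocks*: one for each iteration of Split, Mark and Shuffle, one for each Drop, and one for the ending. A block depends on at most one choice of Opponent, and writes each scratch fluent before reading it.

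Between blocks, the certificate keeps either the state $\{g\}$, or a single row holding a position of $S$ and possibly that row's token. It begins with row 1. When its row is split, it keeps a successor in $S$. It keeps the token that this row receives, and follows the row through the shuffle.

If the row ends up in a place $i>w$, then Drop makes $g$ true, and from then on only $g$ is kept. Otherwise it continues to the next round. After round $T$ it holds a won position, so again $g$ becomes true.

There are at most $6w|S|+1$ states at each block boundary, and at most twice as many at any location. Lemma 2.2 gives the bound.

**3. Lower bound.** Take a derivation, for any plan, with $s<2^w$ lines, and take the sets $W_j$ of Lemma 2.1. By (b), running the program from a member of $W_j$ stays inside these sets, whatever Opponent does, and ends with $g$ true.

Call the location just after each Mark phase a *checkpoint*. Let $\Theta$ consist of $\theta_0$ and all positions held by live rows of minimal members of the $W_j$ at checkpoints. Then $|\Theta|\le1+2wTs\le3wTs$.

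By backward induction, call $\theta$ *safe* if it lies in $\Theta$ and either is won, or is non-final and has a safe successor $\theta^{bb'}$ for each $b$. If $\theta_0$ is safe, the safe positions form a strategy. Then $\mathrm{str}(G)\le3wTs$, as required.

Suppose that $\theta_0$ is not safe. We run the program, staying inside the sets $W_j$, and maintain the following between rounds: $g$ is not true, and every live row among the first $w$ holds an unsafe position in $\Theta$.

In Split, choose for each such row a bit $b$ for which both successors are unsafe. Afterwards every live row holds an unsafe position.

Mark has $2^{2w}$ outcomes, and each extends a minimal member of the set at the checkpoint. A minimal member that knows more than $w$ tokens is extended by at most $2^{w-1}$ outcomes. Since $s\,2^{w-1}<2^{2w}$, some outcome extends a minimal member $\tau$ that knows at most $w$ tokens. Continue the run from $\tau$. Its live rows hold unsafe positions, and these belong to $\Theta$.

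In Shuffle, move the rows with known tokens into the first $w$ places. Then Drop does not make $g$ true, and the invariant is restored.

After round $T$, no live row among the first $w$ is won, since a won position in $\Theta$ is safe. So $g$ is not true at the exit. This contradicts (b). ∎

**Theorem 3.2** (Hardness for Plan Verification). *There is $\delta>0$ such that, for every $\varepsilon>0$, it is NEXP-hard to distinguish, among valid triples of size $N$, those with $\mathrm{len}\le2^{N^\varepsilon}$ from those with $\mathrm{len}\ge2^{N^\delta}$.*

**Proof.** Apply Lemmas 3.2 and 3.4 with the same $w=\ell^K$. For large $K$ and long inputs we have $|G|\le w^2$, so $w\le N\le w^{C+4}$.

If $\xi\in\Lambda$, then $\mathrm{len}\le O(Nw\,2^{(\ell\log w)^C})$. This is at most $2^{N^\varepsilon}$ when $K$ is large enough. Otherwise $\mathrm{len}\ge2^w/(3w^{C+1})\ge2^{N^\delta}$, where $\delta=1/(C+5)$. ∎

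**Theorem 3.3** (Optimal Gaps for a Given Plan). *For every $\varepsilon>0$, among valid triples of size $N$,*

1. *it is NP-hard to distinguish $\mathrm{len}\le N^3$ from $\mathrm{len}\ge2^{N^{1-\varepsilon}}$;*
2. *it is PSPACE-hard to distinguish $\mathrm{len}\le2^{N^\varepsilon}$ from $\mathrm{len}\ge2^{N^{1-\varepsilon}}$.*

**Proof.** Let $F$ be a closed prenex quantified Boolean formula of length $\ell$. Let $G$ be its evaluation game, in which Prover sets the existential variables and Opponent the universal ones. Its length is at most $\ell$, and $|G|\le\mathrm{poly}(\ell)$.

If $F$ is false, then $\mathrm{str}(G)=\infty$. If $F$ is true, then $\mathrm{str}(G)\le2^{\ell+1}$, and $\mathrm{str}(G)\le\ell+1$ when all quantifiers are existential.

Apply Lemma 3.4 with $w=\ell^K$. For large $K$ and long inputs, $w\le N\le w^{1+\varepsilon}$. False formulas give $\mathrm{len}\ge2^w\ge2^{N^{1-\varepsilon}}$. True formulas give $\mathrm{len}\le O(Nw2^\ell)\le2^{N^\varepsilon}$. True existential formulas give $\mathrm{len}\le O(Nw\ell)\le N^3$. ∎

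**Corollary 3.1.**

1. *For every $\varepsilon>0$, no polynomial-time algorithm outputs, for every solvable task, a number between $\log\mathrm{len}^*$ and $N^{1-\varepsilon}\log\mathrm{len}^*$. The same holds for valid triples and $\log\mathrm{len}$, with the factor $N^{\delta/2}$.*
2. *Unless P = NP, no algorithm finds a derivation of every valid triple in time polynomial in $N+\mathrm{len}$.*
3. *Deciding whether $\mathrm{len}\le s$, for $s$ written in binary, is NEXP-complete.*

**Proof.**

1. Such an algorithm would decide a gap problem from Theorem 3.1 or 3.2. But P $\neq$ NEXP by the time hierarchy theorem.
2. Running such an algorithm for polynomially many steps would decide the first gap problem of Theorem 3.3.
3. Hardness follows from Theorem 3.2. In a shortest derivation of $\{X\}c\{Y\}$, no plan is longer than $c$. By Proposition 2.1, the derivation can therefore be guessed and checked in exponential time. ∎

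**Remark 3.1.** Lemma 2.1 allows any plan. So the lower bounds in Theorems 3.2 and 3.3 survive even if the given plan may be replaced by another. The lemma also covers the postcondition $\mathrm{KW}u$, which costs one extra line by RULE 8. Hence all three theorems hold for knows-whether triples as well.

## 4 Conclusions

We have shown that the completeness theorems of [15] cannot be turned into efficient approximations of shortest derivations. For plan generation, the logarithm of the shortest length is $O(N)$, and no polynomial-time algorithm estimates it within a factor $N^{1-\varepsilon}$. This also limits off-line planning, since one cannot efficiently predict how many stored lines are needed to justify even a single query.

The results carry over to the system for 1-approximation described at the end of [15], which evaluates an action over all completions of an a-state. In our domains each action has one executability proposition, and each new value is a constant, a literal, or a conjunction of literals of two different fluents. For these, evaluation over all completions agrees with Kleene's logic. So the two systems have the same derivations on our domains.

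The closest earlier work is that of Atserias and Müller [4] on resolution, where the NP-hard gap reaches $2^{N^{1/2-\varepsilon}}$. The comparison is sharper for Theorem 3.1. By the theorem of Ben-Sasson and Wigderson [8], a 3-CNF with $n$ variables and a resolution refutation of length $s$ has a refutation of width $O(\sqrt{n\log s})$. Searching for such a refutation distinguishes length $2^{N^\varepsilon}$ from $2^{N^{1-\varepsilon}}$ in deterministic exponential time whenever $\varepsilon<1/3$. So the gap of Theorem 3.1 is not NEXP-hard for resolution on 3-CNFs unless EXP = NEXP. Feldman, Immerman, Sagiv and Shoham [11] prove unconditional lower bounds for inferring inductive invariants. Those bounds concern black-box query algorithms, whereas our algorithms see the whole domain.

Our bounds are worst-case, and they use the fact that assertions are sets of literals. We do not know how much of them survives with richer assertions. We also leave open whether $\delta$ in Theorem 3.2 can be taken arbitrarily close to 1.

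## References

[1] M. Alekhnovich, S. Buss, S. Moran and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66:171–191, 2001.

[2] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[4] A. Atserias and M. Müller. Automating resolution is NP-hard. *Journal of the ACM*, 67(5), 2020. arXiv:1904.02991.

[5] L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1:3–40, 1991.

[6] C. Baral, V. Kreinovich and R. Trejo. Computational complexity of planning and approximate planning in the presence of incompleteness. *Artificial Intelligence*, 122:241–267, 2000.

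[7] K. E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, pages 307–314, 1968.

[8] E. Ben-Sasson and A. Wigderson. Short proofs are narrow—resolution made simple. *Journal of the ACM*, 48:149–169, 2001.

[9] C. Berkholz. On the complexity of finding narrow proofs. In *FOCS*, 2012.

[10] R. Ehlers. Small witnesses, accepting lassos and winning strategies in ω-automata and games. arXiv:1108.0315, 2011.

[11] Y. Feldman, N. Immerman, M. Sagiv and S. Shoham. Complexity and information in invariant inference. In *POPL*, 2020. arXiv:1910.12256.

[12] I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. In *APPROX/RANDOM*, 2022.

[13] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39:859–868, 1992.

[14] T. C. Son and C. Baral. Formalizing sensing actions: A transition function based approach. *Artificial Intelligence*, 125:19–91, 2001.

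[15] X. Zhao and Y. Shen. Proof system for plan verification under 0-approximation semantics. arXiv:1108.5943, 2011.
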